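# BEHAVIORAL PORTFOLIO SELECTION: WHICH ATOMS OF A MARKET CAN AN INVESTOR SEE?

Claude

*Autonomous unpublished manuscript*

We ask what the optimal values of behavioral investors reveal about a complete market. Wealth is nonnegative, utilities are bounded and continuous, and probability distortions are continuous. Expected *concave* utilities reveal only the law of the pricing density. We prove that nonconcave utilities, combined with distortions having at most $k$ convex pieces, reveal exactly this law and an explicit family of "$k$-exposed" atoms. Expected nonconcave utility corresponds to $k=1$, and arbitrary distortions reveal all atoms. This yields, for each class of investors, a necessary and sufficient condition for the optimal values to converge along a sequence of complete markets, whose limit may have atoms. The conditions form a strict infinite hierarchy. The convergence extends to unbounded utilities under growth and moment conditions. Among markets whose pricing density has an integrable reciprocal, the indirect utility of one fixed investor already determines the law and all atoms.

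KEY WORDS: portfolio selection, nonconcave utility, rank-dependent utility, stability, atoms, classification of markets.

## 1. INTRODUCTION

For an investor with an expected concave utility, a complete market is summarized by the law of its pricing density. Two markets with the same law give her the same optimal value, and weak convergence of the laws gives, under integrability conditions, convergence of the values. See He (1991) and Prigent (2003), and Kreps and Schachermayer (2020) and Hubalek and Schachermayer (2021) for the role of integrability. In statistics, the same principle underlies the comparison of experiments of Blackwell (1953).

Behavioral investors may want to gamble, and an atom of the probability space restricts the available gambles. On atomless spaces there is no such restriction, and one can use concavification (Aumann and Perles 1965; Reichlin 2013) or quantile methods (Jin and Zhou 2008; He and Zhou 2011). Reichlin (2016) shows by an example that weak convergence of the pricing densities does not make behavioral values converge. He obtains convergence when the limit is atomless and either the approximating atoms vanish or the limiting density has a continuous law. Bayraktar, Dolinsky, and Guo (2020) treat incomplete markets, but need concavity for their upper bound.

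These results leave a basic question open: *if behavioral investors see more of a market than the law of its pricing density, what exactly do they see?* Formally, a market is a probability space $(\Omega,\mathcal F,P)$ with an equivalent pricing measure $Q$, and we observe

$$v(x;U,w):=\sup\Big\{\int U(f)\,d(w\circ P)\ \Big|\ f\ge0,\ E_Q[f]\le x\Big\}\tag{1.1}$$

as the utility $U$ and the distortion $w$ range over some class. We want to know when two markets give the same observations, and when the observations converge along a sequence of markets.

We answer both questions for bounded continuous utilities and continuous distortions. On each level set of $dQ/dP$, list the atoms by decreasing probability $p_1\ge p_2\ge\cdots$, and let $r_j$ be the probability left in the level set after removing the first $j$ of them. Investors whose distortion has at most $k$ convex pieces see the $i$th atom if and only if

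$$k\,p_j>r_j\quad\text{for some }j\ge i.\tag{1.2}$$

The remaining atoms can all be made divisible without changing the value of any such investor. The atoms satisfying (1.2) can be reconstructed, with their probabilities and prices, from the values.

The classification determines the notion of convergence that each class requires. For an atomless limit, vanishing atoms turn out to be necessary for stability of all rank-dependent investors, but unnecessary for every finite $k$. Limits with atoms are covered as well. We apply this to binomial approximations of a Poisson market.

The closest classification known to us is that of Armstrong (2018, Theorem 2.7). He classifies complete markets on standard probability spaces up to isomorphism, by the law of the density and the atoms of the conditional laws given the density. Optimal values define coarser equivalences, which to our knowledge have not been identified before. The inequalities $kp_j\le r_j$ go back to Kakeya (1914) for $k=1$. For related conditions, see Gouweleeuw (1995) on ranges of measures and Mackenzie (2019) on subjective probability. We claim no novelty for the resulting partition lemma. The main work is the reconstruction of the atoms, which the range of $(P,Q)$ does not determine.

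Section 2 contains the setup and the main results, and Section 3 the applications. Section 4 studies limits of the demand problem, and Section 5 proves the classification. Unbounded utilities are treated in the Appendix.

## 2. PROBLEM FORMULATION AND MAIN RESULTS

We write $\Rightarrow$ for convergence in law, $q_f$ for a quantile function of $f$, and $E[f;A]$ for $E[f1_A]$. Events are identified up to null sets.

### 2.1. Markets and Preference Classes

A *market* is $M=(\Omega,\mathcal F,P,Q)$ with equivalent probability measures $P$ and $Q$. Let $\varphi=dQ/dP$, let $\nu$ be its law under $P$, and set $C(x):=\{f\in L^0_+\mid E[\varphi f]\le x\}$. On an atom $A$, the density has a constant value $\varphi(A)$. We record the atoms in the counting measure

$$\Pi:=\sum_{A\text{ atom}}\delta_{(\varphi(A),P[A])}\quad\text{on }(0,\infty)\times(0,1],$$

and call $(\nu,\Pi)$ the *signature* of $M$. A *level* is a number $c$ with $\nu(\{c\})>0$. Every atom lies in some level set $\Omega_c:=\{\varphi=c\}$.

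DEFINITION 2.1. Let $p_1\ge p_2\ge\cdots$ be the finite or infinite list of probabilities of the atoms in $\Omega_c$. For $k\in\mathbb N_0$, put

$$r_j:=\nu(\{c\})-p_1-\dots-p_j,\qquad m_k(c):=\sup\{j\mid kp_j>r_j\},$$

with $\sup\emptyset=0$. The first $m_k(c)$ atoms are called *$k$-exposed*. We write $\Pi^{[k]}$ for the part of $\Pi$ formed by the $k$-exposed atoms of all levels, and set $\Pi^{[\infty]}:=\Pi$.

Thus $\Pi^{[k]}$ depends only on the signature, $\Pi^{[0]}=0$, and $\Pi^{[k]}$ increases to $\Pi$.

A *utility* is a bounded, continuous, nondecreasing function $U$ on $[0,\infty)$. A *distortion* is a continuous, strictly increasing function $w$ on $[0,1]$ with $w(0)=0$ and $w(1)=1$. The Choquet integral in (1.1) equals

$$V_{U,w}(f):=\int_0^1U(q_f(1-s))\,dw(s)=U(0)+\int_0^\infty w(P[f>t])\,dU(t).\tag{2.1}$$

The first integral makes sense for every bounded continuous $U$. It is linear and positive in $U$, bounded by $\|U\|_\infty$, and continuous under convergence in law of $f$.

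DEFINITION 2.2. We use the following classes of pairs $(U,w)$.

- $\mathcal P_0=\mathcal T_0$: $U$ is concave and $w=\mathrm{id}$.
- $\mathcal P_k$, for $1\le k<\infty$: $U$ is any utility, and $[0,1]$ can be divided into at most $k$ intervals on each of which $w$ is convex.
- $\mathcal T_k\subset\mathcal P_k$, for $1\le k<\infty$: $U$ is any utility, and $w$ is concave and piecewise linear with at most $k$ pieces.
- $\mathcal P_\infty$ consists of all pairs, and $\mathcal T_\infty:=\bigcup_k\mathcal T_k$.

The class $\mathcal T_1$ is *expected nonconcave utility* (ENCU), and $\mathcal P_\infty$ is *rank-dependent expected utility* (RDEU). An inverse S-shaped distortion with three linear pieces gives pairs in $\mathcal P_2$.

### 2.2. Main Results

Equality or convergence of values *on a class* means equality or convergence for every $x>0$ and every pair in that class.

THEOREM 2.3. *Let $k\in\{0,1,\dots,\infty\}$. For two markets $M$ and $M'$, the following are equivalent:*

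*(a) $v=v'$ on $\mathcal P_k$;*

*(b) $v=v'$ on $\mathcal T_k$;*

*(c) $\nu=\nu'$ and $\Pi^{[k]}=(\Pi')^{[k]}$.*

Now consider markets $M^n$, $n\in\mathbb N_0$. We use vague convergence of measures on $(0,\infty)\times(0,1]$, which disregards atoms whose probability tends to zero. If $\varphi^n\Rightarrow\varphi^0$, then $(\Pi^n)$ is relatively compact, and $(\nu^0,\Pi)$ is the signature of a market for each cluster point $\Pi$; see Lemma 4.1. We compute $\Pi^{[k]}$ from this signature.

THEOREM 2.4. *Let $k\in\{0,1,\dots,\infty\}$. The following are equivalent:*

*(a) $v^n\to v^0$ on $\mathcal P_k$;*

*(b) $v^n\to v^0$ on $\mathcal T_k$;*

*(c) $\varphi^n\Rightarrow\varphi^0$, and every cluster point $\Pi$ of $(\Pi^n)$ satisfies $\Pi^{[k]}=(\Pi^0)^{[k]}$.*

*Suppose these conditions hold and $(\Pi^0)^{[k]}=\Pi^0$. Then for $(U,w)\in\mathcal P_k$, every sequence of maximizers for $v^n(x;U,w)$ has a subsequence converging in law to a maximizer for $v^0(x;U,w)$.*

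For $k=\infty$, condition (c) says that $\varphi^n\Rightarrow\varphi^0$ and $\Pi^n\to\Pi^0$. The additional hypothesis for the maximizers is automatic if $k=\infty$ or if $M^0$ is atomless. For continuous distortions, Theorem 2.4 and Proposition A.1 together contain Theorem 2.9 of Reichlin (2016).

For ENCU and RDEU, one investor can stand in for the whole class.

THEOREM 2.5. *There is a strictly increasing utility $U_*$ with the following property. Let either $k=1$ and $w=\mathrm{id}$, or $k=\infty$ and $w$ be a strictly concave distortion with $w(p)\le Cp^\alpha$ for some $C,\alpha>0$. If two markets have integrable $1/\varphi$ and $1/\varphi'$, and*

$$v(x;U_*,w)=v'(x;U_*,w)\quad\text{for all }x>0,$$

*then $\nu=\nu'$ and $\Pi^{[k]}=(\Pi')^{[k]}$. Consequently $v=v'$ on $\mathcal P_k$.*

### 2.3. The Hierarchy Is Strict

EXAMPLE 2.6. Let $\varphi\equiv1$, and let $M$ consist of one atom of probability $\rho$ and an atomless remainder. By Theorem 2.3, $M$ has the same values on $\mathcal P_k$ as an atomless market with $\varphi\equiv1$ if and only if

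$$\rho\le\frac1{k+1}.$$

The same threshold applies to the purely atomic market with probabilities $\rho(1-\rho)^{j-1}$, $j\ge1$. Constant sequences therefore show that the notions of convergence in Theorem 2.4 are all different.

EXAMPLE 2.7. Again let $\varphi\equiv1$, and compare the markets with atoms $(\frac13,\frac13,\frac13)$ and $(\frac23,\frac13)$. They have the same set of pairs $(P[A],Q[A])$, so no goal-reaching problem separates them. But every atom of a finite market is 1-exposed, so some ENCU investor does.

## 3. APPLICATIONS

### 3.1. Atomless Limits

List all atoms of $M^n$ as $A^n_1,A^n_2,\dots$ with nonincreasing probabilities $a^n_j$, and put $c^n_j:=\varphi^n(A^n_j)$. We extend a finite list by empty sets, with $a^n_j=0$ and $c^n_j=1$. Note that $a^n_j\le1/j$. For an atomless limit, condition (c) can be checked directly on these lists.

COROLLARY 3.1. *Let $M^0$ be atomless and $\varphi^n\Rightarrow\varphi^0$. Then $v^n\to v^0$ on $\mathcal P_\infty$ if and only if $a^n_1\to0$. For finite $k$, we have $v^n\to v^0$ on $\mathcal P_k$ if and only if, for all $j\ge1$ and $\epsilon>0$,*

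$$\limsup_{n\to\infty}\Big(k\,a^n_j-P^n\big[\{|\varphi^n-c^n_j|\le\epsilon\}\setminus(A^n_1\cup\dots\cup A^n_j)\big]\Big)\le0.\tag{3.1}$$

*All these conditions hold if $\nu^0$ is continuous.*

The proof is in Section 5.5. Since $(P^n)$ and $(Q^n)$ are mutually contiguous here, $a^n_1\to0$ is equivalent to Assumption 2.1 of Reichlin (2016). He imposes that assumption for ENCU. The corollary shows that it is the exact condition for RDEU. For ENCU, each persistent atom need only be matched by as much mass from later in the list, or from the atomless part, at nearly the same value of the density.

### 3.2. Approximation of a Poisson Market

Let $N$ be a Poisson process with intensity $\lambda$ under $P^0$ and $\tilde\lambda$ under $Q^0$, and let $\mathcal F^0=\sigma(N_t,\,t\le T)$. Then

$$\varphi^0=e^{(\lambda-\tilde\lambda)T}(\tilde\lambda/\lambda)^{N_T},$$

and the only atom is $\{N_T=0\}$. Following Cox, Ross, and Rubinstein (1979), take $n$ independent periods with jump probabilities $\lambda T/n$ under $P^n$ and $\tilde\lambda T/n$ under $Q^n$, for large $n$.

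The Poisson limit theorem gives $\varphi^n\Rightarrow\varphi^0$. The path without jumps has probability tending to $e^{-\lambda T}$, and every other path has probability at most $\lambda T/n$. Hence $\Pi^n\to\Pi^0$. Values, and maximizers along subsequences, converge for all RDEU investors.

Now let $\lambda\ne\tilde\lambda$, and simplify the computation by allowing only payoffs that depend on the total number of jumps. The law of $\varphi^n$ is unchanged, so concave values still converge to $v^0$. In the limiting signature, however, every level is a single atom, and this atom is 1-exposed. By Corollary 4.4 and Theorem 2.3, the simplified values of some ENCU investor converge to the wrong number. In the Black–Scholes model with nonzero drift, $\nu^0$ is continuous and the analogous simplification is harmless.

Finally, let $\lambda=\tilde\lambda$. By Example 2.6, the atom $\{N_T=0\}$ is invisible to $\mathcal P_k$ exactly when $\lambda T\ge\ln(k+1)$.

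## 4. LIMITS OF THE DEMAND PROBLEM

In this section we show that values depend continuously on the signature. **In Sections 4.1 and 4.2, we assume $\varphi^n\Rightarrow\varphi^0$.**

### 4.1. Weak Convergence of Payoffs

Call a subsequence *regular* if, along it, $a^n_j\to a_j$ for every $j$, and $c^n_j\to c_j\in(0,\infty)$ whenever $a_j>0$.

LEMMA 4.1. *Every subsequence contains a regular one. Along a regular subsequence, $\Pi^n\to\Pi:=\sum_{a_j>0}\delta_{(c_j,a_j)}$, and $(\nu^0,\Pi)$ is the signature of a market.*

*Proof.* The laws $\nu^n$ are tight on $(0,\infty)$. So if $a^n_j$ stays away from zero, then $c^n_j$ stays in a compact subset of $(0,\infty)$. A diagonal argument gives a regular subsequence, and vague convergence follows from $a^n_j\le1/j$.

Passing to the limit in $\sum_{j\le m}a^n_j\delta_{c^n_j}\le\nu^n$ shows that $\mu:=\nu^0-\sum_{a_j>0}a_j\delta_{c_j}$ is nonnegative. For the market, take atoms with data $(c_j,a_j)$ together with the space $(0,\infty)\times[0,1]$ under $\mu\otimes\mathrm{Leb}$, on which the density is the first coordinate. □

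The next result adapts the rearrangement argument in Proposition 4.1 of Reichlin (2016). We follow the atoms individually and rearrange only the remainder.

PROPOSITION 4.2. *Consider a regular subsequence with $\Pi\ge\Pi^0$. If $f^n\in C^n(x_n)$ and $x_n\to x$, then a further subsequence converges in law to some $f\in C^0(x)$.*

*Proof.* The estimate

$$P^n[f^n>R]\le P^n[\varphi^n\le\eta]+\frac{x_n}{\eta R}$$

gives tightness. We may thus assume that the laws of $(\varphi^n,f^n)$ converge to some $\pi$, and then $\int cz\,\pi(dc,dz)\le x$.

Since $\Pi\ge\Pi^0$, the atoms of $M^0$ can be indexed as $(A_j)_{j\in J}$ so that $A_j$ has data $(c_j,a_j)$. The value of $f^n$ on $A^n_j$ is at most $x_n/(c^n_ja^n_j)$. We may assume that it converges to some $z_j$ for each $j\in J$. As in Lemma 4.1,

$$\bar\pi:=\pi-\sum_{j\in J}a_j\delta_{(c_j,z_j)}\ge0.$$

The first marginal of $\bar\pi$ is the law of $\varphi^0$ restricted to the atomless part $D$ of $\Omega^0$.

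Put $f=z_j$ on $A_j$. On $D$, choose $f$ oppositely ordered to $\varphi^0$ and distributed according to the second marginal of $\bar\pi$. This is possible because $D$ is atomless, and the Hardy–Littlewood inequality gives $E^0[\varphi^0f;D]\le\int cz\,d\bar\pi$; see Föllmer and Schied (2011, Lemma A.28 and Theorem A.24). Hence $f\in C^0(x)$, and its law is the second marginal of $\pi$. □

For a constant sequence of markets, this shows that the laws of the elements of $C(x)$ form a compact set. In particular, *maximizers exist in every market*.

### 4.2. Convergence of Values

PROPOSITION 4.3. *Along a regular subsequence with $\Pi=\Pi^0$, we have $v^n\to v^0$ on $\mathcal P_\infty$.*

*Proof.* Proposition 4.2 gives $\limsup v^n\le v^0$. For the other inequality, it is enough to approximate in law a payoff $f\in C^0(x)$ with values in a finite set $Z\ni0$, since such payoffs approximate any payoff from below.

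Index the atoms $A_j$ of $M^0$ as above, with $A_j=\emptyset$ if $a_j=0$. Fix $m$ and a finite partition of $(0,\infty)$ into intervals $I$ with $\nu^0$-null endpoints. For $j\le m$, let $f^n$ take on $A^n_j$ the value of $f$ on $A_j$, or zero if $A_j$ is empty. Let $R^n$ and $R^0$ be the complements of these first $m$ sets. Then

$$P^n[R^n\cap\{\varphi^n\in I\}]\to P^0[R^0\cap\{\varphi^0\in I\}].$$

Atoms in $R^n$ have probability at most $1/m$. From any event in $R^n$ we can therefore cut off a prescribed part of its probability with error at most $1/m$. Cutting $R^n\cap\{\varphi^n\in I\}$ successively into $|Z|$ pieces, we define $f^n$ there so that

$$\limsup_n\big|P^n[\varphi^n\in I,f^n=z]-P^0[\varphi^0\in I,f=z]\big|\le|Z|/m$$

for all $I$ and $z\in Z$. Now refine the partition so that its endpoints become dense, and let $m$ grow faster than the number of intervals. A diagonal argument gives $Z$-valued $f^n$ with $(\varphi^n,f^n)\Rightarrow(\varphi^0,f)$.

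The $\varphi^n$ are uniformly integrable, because they converge in law and $E^n[\varphi^n]=1=E^0[\varphi^0]$. Thus $E^n[\varphi^nf^n]\to E^0[\varphi^0f]\le x$. Multiplying $f^n$ by constants tending to one makes it feasible. □

COROLLARY 4.4. *Along any regular subsequence, $v^n$ converges on $\mathcal P_\infty$ to the values of any market with signature $(\nu^0,\Pi)$. Markets with the same signature have the same values.*

*Proof.* Apply Proposition 4.3 with that market as the limit. For the second claim, take a constant sequence. □

### 4.3. Recovering the Law of the Pricing Density

LEMMA 4.5. *Suppose that $v^n(\cdot\,;U,w)\to v^0(\cdot\,;U,w)$, either for $U(z)=z\wedge1$ and $w=\mathrm{id}$, or for one distortion $w$ and all utilities $U$. Then $\varphi^n\Rightarrow\varphi^0$.*

*Proof.* In the first case, put $h^n:=v^n(\cdot\,;U,w)$. In the second, put $h^n(x):=\sup\{P^n[A]\mid Q^n[A]\le x\}$. The utility $U_\eta$ that rises linearly from 0 to 1 on $[1-\eta,1]$ then satisfies

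$$w(h^n(x))\le v^n(x;U_\eta,w)\le w\big(h^n(x/(1-\eta))\big).$$

So in both cases, the nondecreasing $[0,1]$-valued functions $h^n$ converge to $h^0$ at its continuity points. This gives, for every $\lambda>0$, convergence of

$$\sup_{x>0}\big(h^n(x)-\lambda x\big)=E^n[(1-\lambda\varphi^n)^+].$$

Hence the convex functions $K\mapsto E^n[(K-\varphi^n)^+]$ converge pointwise. Their right derivatives, which are the distribution functions of the $\varphi^n$, then converge at all continuity points of the limit. □

## 5. CLASSIFICATION OF MARKETS

We first show that unexposed atoms can be split without changing any value. We then construct investors whose optimal payoffs carry partitions from one market to another, and use them to recover the exposed atoms.

### 5.1. Unexposed Atoms Are Invisible

We begin with the partition lemma of Kakeya type mentioned in the introduction.

LEMMA 5.1. *Let $k\in\mathbb N_0$. Suppose the atoms of an event $T$ have probabilities $p_1,p_2,\dots$ with $kp_j\le P[T]-p_1-\dots-p_j$ for all $j$. Then $T$ can be partitioned into $k+1$ events with any prescribed probabilities summing to $P[T]$.*

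*Proof.* Regard the prescribed numbers as capacities of $k+1$ bins, and place the atoms in order. Before the $j$th atom is placed, the total free capacity is at least $(k+1)p_j$, so some bin has room for it. The capacities left at the end are filled from the atomless part. □

PROPOSITION 5.2. *For finite $k$, a market with signature $(\nu,\Pi)$ has the same values on $\mathcal P_k$ as a market with signature $(\nu,\Pi^{[k]})$.*

The idea is to fix the quantiles of a payoff at the $k-1$ breakpoints of $w$. The objective then becomes convex in the law. Counting constraints at an extreme point, as in Dubins (1962), leaves only $k+1$ payoff values to be realized.

*Proof.* Let $T_c$ be $\Omega_c$ without its $k$-exposed atoms. Enlarge $M$ by an independent uniform variable that is observed only on $\bigcup_cT_c$, and keep the density $\varphi$. The enlarged market has signature $(\nu,\Pi^{[k]})$, and its values are at least those of $M$. By Corollary 4.4, it remains to show that they are no larger.

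For $k=0$, replace a payoff $f$ by $E[f\mid\varphi]$ and use Jensen's inequality. For $k\ge1$, it suffices to treat a payoff $f$ of the enlarged market with values in a finite set $Z$. Fix a level $c$.

1) *A convex problem.* Let $\mu_0$ and $\rho$ be the laws of $f$ restricted to $T_c$ and to its complement. For each of the at most $k-1$ breakpoints $s_i$ of $w$, choose $t_i\in Z$ with $P[f>t_i]\le s_i\le P[f\ge t_i]$. Let $\mathcal K$ be the polytope of nonnegative measures $\mu$ on $Z$ that have the same mass and first moment as $\mu_0$ and satisfy

$$(\rho+\mu)\big((t_i,\infty)\big)\le s_i\le(\rho+\mu)\big([t_i,\infty)\big)\quad\text{for all }i.\tag{5.1}$$

For $\mu\in\mathcal K$, the number $(\rho+\mu)((t,\infty))$ is at most $s_i$ if $t\ge t_i$, and at least $s_i$ if $t<t_i$. For fixed $t$, it thus stays in one interval of convexity of $w$. By (2.1), the value of the law $\rho+\mu$ is convex in $\mu\in\mathcal K$. Some vertex $\mu_*$ is therefore at least as good as $\mu_0$.

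2) *The vertex charges at most $k+1$ points.* Consider signed measures $h$ on the support of $\mu_*$ with zero mass and zero first moment. For each $i$, require $h((t_i,\infty))=0$ if the left inequality in (5.1) is tight at $\mu_*$, and $h([t_i,\infty))=0$ otherwise. These are at most $k+1$ equations, so a support with $k+2$ or more points admits a solution $h\ne0$.

If both inequalities are tight for some $i$, then $\mu_*(\{t_i\})=0$, and $h$ preserves both. Thus $h$ preserves every tight constraint, and $\mu_*\pm\epsilon h\in\mathcal K$ for small $\epsilon$. This is impossible at a vertex.

3) *Realization.* By Lemma 5.1, $\mu_*$ is the law of an $\mathcal F$-measurable function on $T_c$. Substituting it for $f$ on $T_c$ preserves the cost and does not lower the value. Do this successively for the countably many levels. The payoffs remain $Z$-valued and converge pointwise to an $\mathcal F$-measurable payoff, which has the same cost as $f$ and at least its value. □

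### 5.2. Transferring Partitions between Markets

Fix a level $c$, a distortion $w$ and numbers $\kappa_1,\dots,\kappa_l>0$. Let $U$ be the utility with $U(0)=0$, slope $\kappa_i$ on $(l-i,l-i+1)$, and slope zero beyond $l$. Every event $A$ satisfies

$$Q[A]\ge cP[A]-E[(c-\varphi)^+],$$

with equality if and only if $\{\varphi<c\}\subset A\subset\{\varphi\le c\}$. We call such an event *efficient*. Since $E[\varphi f]=\int_0^\infty Q[f>t]\,dt$, formula (2.1) gives

$$V_{U,w}(f)-E[\varphi f]\le\Lambda:=l\,E[(c-\varphi)^+]+\sum_{i=1}^l\max_{s\in[0,1]}\big(\kappa_iw(s)-cs\big).\tag{5.2}$$

Equality holds if and only if $f\le l$ and, for each $i$ and a.e. $t\in(l-i,l-i+1)$, the event $\{f>t\}$ is efficient and its probability maximizes $\kappa_iw(s)-cs$. The constant $\Lambda$ depends on the market only through $\nu$.

**For the rest of Section 5.2 and in Section 5.3, we assume $1\le k<\infty$ and $v=v'$ on $\mathcal T_k$.** Lemma 4.5, applied to a constant sequence, gives $\nu=\nu'$.

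LEMMA 5.3. *Let $1\le l\le k$, and let $B_1,\dots,B_l\subset\Omega_c$ be disjoint, and nonnull if $l\ge2$. Let $g$ be a random variable on $W:=\Omega_c\setminus\bigcup B_i$ with values in a finite set $Z\subset[0,\frac12]$ containing $0$. Then there are disjoint $B'_1,\dots,B'_l\subset\Omega'_c$ and a $Z$-valued $g'$ on $W':=\Omega'_c\setminus\bigcup B'_i$ such that*

$$P'[B'_i]=P[B_i]\ \text{ for }i<l,\qquad P'[B'_l]\ge P[B_l],$$

$$P'[B'_l]+E'[g';W']=P[B_l]+E[g;W].\tag{5.3}$$

*Proof.* 1) *A problem with many maximizers.* Put $s_0=0$, $s_l=1$ and

$$s_i=P[\varphi<c]+P[B_1]+\dots+P[B_i]\quad\text{for }0<i<l.$$

Choose a distortion $w$ with slope $\theta_i$ on $(s_{i-1},s_i)$, where $\theta_1>\dots>\theta_l>0$. Define $U$ as above, with $\kappa_i\in(c/\theta_i,c/\theta_{i+1})$ for $i<l$ and $\kappa_l=c/\theta_l$.

For $i<l$, the only maximizer of $\kappa_iw(s)-cs$ is $s_i$. For $i=l$, the maximizers form $[s_{l-1},1]$. So in either market, equality holds in (5.2) exactly for the payoffs

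$$l\,1_{\{\varphi<c\}}+\sum_{i<l}(l-i+1)1_{D_i}+h\,1_{\Omega_c\setminus\bigcup D_i},\tag{5.4}$$

where the $D_i\subset\Omega_c$ are disjoint with probabilities $P[B_i]$, and $0\le h\le1$. If $f$ has this form and $\chi$ is continuous and vanishes on $[1,\infty)$, then (2.1) gives

$$V_{\chi,w}(f)=\theta_lE[\chi(f)].\tag{5.5}$$

In $M$, let $f$ be the payoff (5.4) with $D_i=B_i$, $h=1$ on $B_l$ and $h=g$ on $W$. Let $x$ be its cost. If $x=0$, then $l=1$, $B_1$ is null and $g=0$, and the claim is trivial. Assume $x>0$.

2) *Two penalties of different orders.* Set

$$d(z):=\operatorname{dist}\big(z,Z\cup[1,\infty)\big),\qquad\psi(z):=\big(z\wedge(1-z)\big)^+,$$

and $U_\epsilon:=U-\epsilon d-\epsilon^2\psi$. For small $\epsilon>0$, we have $(U_\epsilon,w)\in\mathcal T_k$ and

$$V_{U_\epsilon,w}(f)=\Lambda+x-\epsilon^2\theta_lE[g;W].$$

Since $v=v'$, a maximizer $f_\epsilon\in C'(x)$ for $(U_\epsilon,w)$ does at least as well. This means that

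$$\big(\Lambda+x-V_{U,w}(f_\epsilon)\big)+\epsilon V_{d,w}(f_\epsilon)+\epsilon^2V_{\psi,w}(f_\epsilon)\le\epsilon^2\theta_lE[g;W].$$

The three terms on the left are nonnegative. By Proposition 4.2, $f_\epsilon$ converges in law to some $f'\in C'(x)$ along a sequence $\epsilon\to0$. The limit satisfies

$$V_{U,w}(f')=\Lambda+x,\qquad V_{d,w}(f')=0,\qquad V_{\psi,w}(f')\le\theta_lE[g;W].$$

3) *Reading off the partition.* By the first relation and (5.2), $f'$ costs exactly $x$ and has the form (5.4). Let $B'_i$, $i<l$, be its sets $D_i$. By the second relation and (5.5), its function $h$ takes values in $Z\cup\{1\}$. Put $B'_l:=\{h=1\}$ and $g':=h$ on $W'$. Equality of the costs of $f$ and $f'$ gives (5.3). The third relation gives $E'[g';W']\le E[g;W]$, and hence $P'[B'_l]\ge P[B_l]$. □

### 5.3. Recovering the Exposed Atoms

PROPOSITION 5.4. *We have $\Pi^{[k]}=(\Pi')^{[k]}$.*

The plan is to pack everything after the $j$th atom of a level into at most $k$ events, each too small to hold that atom. This isolates the first $j$ atoms. We then label them with linearly independent payoff values, so that the single equation (5.3) determines all their probabilities.

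*Proof.* Fix a level $c$. Let $A_1,A_2,\dots$ be its atoms in $M$, ordered as in Definition 2.1. Call $j$ *good* if $R_j:=\Omega_c\setminus(A_1\cup\dots\cup A_j)$ can be partitioned into at most $k$ events, each of probability less than $p_j$.

1) *Every exposed index is at most some good index.* If $1\le m:=m_k(c)<\infty$, then Lemma 5.1 splits $R_m$ into $k$ events of probability $r_m/k<p_m$. So $m$ is good.

If $m_k(c)=\infty$, let $h\le k$ be the least integer with $m_h(c)=\infty$. Then $h\ge1$, and infinitely many $j>m_{h-1}(c)$ satisfy $hp_j>r_j$. For each of them, Lemma 5.1 with $h-1$ in place of $k$ splits $R_j$ into $h$ events of probability $r_j/h<p_j$.

Now fix a good $j$ and a corresponding partition, with probabilities $\tau_1,\dots,\tau_l<p_j$. After discarding null events, we may assume that all $\tau_i$ are positive, or that $l=1$. In either market, call $l$ disjoint events in the level set with these probabilities a *frame*. The rest of the level set is its *remainder*.

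2) *In either market, $l$ disjoint events in the level set, each of probability less than $p_j$, have total probability at most $r_j$.* In $M$, such events lie in $R_j$. In $M'$, discard the null ones and apply Lemma 5.3 from $M'$ to $M$ with $Z=\{0\}$. This gives disjoint events in $\Omega_c$ with the same probabilities.

3) *Every remainder is a finite union of atoms.* Put $\gamma:=p_j-\tau_l>0$. A remainder contains no event with probability in $(0,\gamma)$, because adding it to the last event of the frame would contradict step 2.

4) *Suppose a remainder $W$ in one market has atoms of probabilities $\pi_1,\dots,\pi_u$. Then some remainder in the other market can be partitioned into events with these probabilities.* Let $\mathbb F$ be the countable subfield of $\mathbb R$ generated by the probabilities of all atoms of both markets. Choose $z_1,\dots,z_u\in(0,\gamma\wedge\frac12)$ linearly independent over $\mathbb F$. Apply Lemma 5.3 to the frame, with $g=z_i$ on the $i$th atom of $W$ and $Z=\{0,z_1,\dots,z_u\}$. With primes denoting the other market, we get

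$$\tau_l\le P'[B'_l]\le\tau_l+E[g;W]<p_j.$$

Step 2 now forces $P'[B'_l]=\tau_l$. Hence the $B'_i$ form a frame, and (5.3) becomes

$$\sum_iz_iP'[g'=z_i]=\sum_iz_i\pi_i.$$

By step 3, all probabilities in this equation lie in $\mathbb F$. So $P'[g'=z_i]=\pi_i$ for each $i$. These events exhaust $W'$, since $P'[W']=P[W]$.

5) *Identification of the atoms.* Every frame in $M$ has remainder $A_1\cup\dots\cup A_j$. By step 4, some remainder $W'$ in $M'$ splits into events of probabilities $p_1,\dots,p_j$. Step 4 in the opposite direction shows that $W'$ has at most $j$ atoms. Thus these $j$ events are atoms.

Every other atom in $\Omega'_c$ lies in an event of the frame, and so has probability less than $p_j$. It follows that $p'_i=p_i$ for $i\le j$, and that $r'_j=r_j<kp_j$. By step 1, $m'_k(c)\ge m_k(c)$ and the first $m_k(c)$ probabilities agree. Exchanging the two markets completes the proof. □

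### 5.4. A Fixed Distortion and a Single Investor

A distortion need not be varied where it is strictly concave and equal to its concave envelope.

PROPOSITION 5.5. *Let the distortion $w$ be strictly concave on $[0,b]$ and agree there with its concave envelope. Suppose that $v(\cdot\,;U,w)=v'(\cdot\,;U,w)$ for all utilities $U$. Then $\nu=\nu'$, and the two markets have the same atom probabilities at each level $c$ with $P[\varphi\le c]\le b$.*

A strictly concave distortion allows $b=1$. The distortion of Tversky and Kahneman (1992), with parameter $0.61$, allows some $b>0$, because it is strictly concave near zero and has infinite slope there.

*Proof.* Lemma 4.5 gives $\nu=\nu'$. Take positive numbers $\tau_1,\dots,\tau_{l+1}$ with sum $\nu(\{c\})$, and put

$$s_i:=P[\varphi<c]+\tau_1+\dots+\tau_i\in(0,b),\qquad i\le l.$$

Let $\theta_i>0$ be a supergradient of the concave envelope at $s_i$, and set $\kappa_i:=c/\theta_i$. Then $s_i$ is the only maximizer of $\kappa_iw(s)-cs$. So equality holds in (5.2) exactly for the payoffs

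$$l\,1_{\{\varphi<c\}}+\sum_{i\le l}(l-i+1)1_{D_i}$$

with disjoint $D_i\subset\Omega_c$ of probabilities $\tau_i$. Any such payoff costs

$$x:=l\,Q[\varphi<c]+c\sum_{i\le l}(l-i+1)\tau_i.$$

Since maximizers exist, $v(x;U,w)=\Lambda+x$ if and only if such sets $D_i$ exist. Hence $\Omega_c$ and $\Omega'_c$ admit finite partitions with the same probability vectors.

Finally, $p_1+\dots+p_j$ is the infimum, over finite partitions of $\Omega_c$, of the total probability of the $j$ largest cells, where finite lists are extended by zeros. Indeed, the first $j$ atoms always lie in at most $j$ cells, and the bound is approached by isolating the large atoms and cutting the rest finely. □

To obtain one investor, we place a dense family of utilities at widely separated wealth scales.

*Proof of Theorem 2.5.* Choose utilities $U_i$ with $0\le U_i(z)\le(iz)\wedge1$ and $U_1(z)=1-e^{-z}$, such that every utility with $U(0)=0$ and $U\le1$ is the uniform limit of a subsequence. For this, list the piecewise linear ones with rational nodes, each infinitely often and late enough. Put

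$$L_i:=2^{-i^2},\qquad U_*(z):=\sum_{i\ge1}\frac{U_i(z/L_i)}{i!}.$$

In both cases of the theorem, $w(p)\le Cp^\alpha$ with $0<\alpha\le1$. For $f\in C(y)$, the Cauchy–Schwarz inequality gives

$$P[f>\sqrt y\,]^2\le E[1/\varphi]\,Q[f>\sqrt y\,]\le E[1/\varphi]\sqrt y.$$

By (2.1), the value for the utility $z\wedge1$ at capital $y$ is therefore at most $Ky^{\alpha/4}$, where $K$ depends only on the market and $w$. For $f\in C(x)$, linearity in the utility now yields

$$0\le i!\,V_{U_*,w}(L_if)-V_{U_i,w}(f)\le\sum_{h>i}\frac{i!}{h!}+K\sum_{d\ge1}i^{d+1}\big(x2^{-di}\big)^{\alpha/4}.$$

In the last sum, the index $d$ accounts for $U_{i-d}$. The right side tends to zero as $i\to\infty$, so

$$i!\,v(L_ix;U_*,w)-v(x;U_i,w)\longrightarrow0.$$

Thus $v(\cdot\,;U_*,w)$ determines $v(\cdot\,;U,w)$ for every normalized utility $U$, and by affine rescaling for every utility. Proposition 5.4 with $k=1$, or Proposition 5.5 with $b=1$, gives the equality of the invariants. The last assertion follows from Proposition 5.2 and Corollary 4.4. □

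### 5.5. Completing the Proofs

*Proof of Theorem 2.3.* Clearly (a) implies (b). Condition (b) implies (c) by Lemma 4.5 and Proposition 5.4; for $k=\infty$, use that $\Pi^{[h]}$ increases to $\Pi$. Condition (c) implies (a) by Proposition 5.2 for finite $k$, and by Corollary 4.4 for $k=\infty$. □

*Proof of Theorem 2.4.* Again (a) implies (b). Assume (b). Lemma 4.5 gives $\varphi^n\Rightarrow\varphi^0$. Any cluster point $\Pi$ is the limit along a regular subsequence. By Corollary 4.4, a market with signature $(\nu^0,\Pi)$ has the values $v^0$ on $\mathcal T_k$, and Theorem 2.3 gives (c).

Assume (c). Every subsequence contains a regular one, along which $v^n\to v^0$ on $\mathcal P_k$ by Corollary 4.4 and Theorem 2.3. This gives (a).

If also $(\Pi^0)^{[k]}=\Pi^0$, then each cluster point satisfies $\Pi\ge\Pi^{[k]}=\Pi^0$. By Proposition 4.2, a subsequence of the maximizers converges in law to an element of $C^0(x)$. Its value is $\lim v^n=v^0$. □

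*Proof of Corollary 3.1.* By Theorem 2.4, we must decide when $\Pi^{[k]}=0$ along every regular subsequence. For $k=\infty$, this means $a^n_1\to0$. It is automatic for continuous $\nu^0$, since $\sum a_j\delta_{c_j}\le\nu^0$.

Let $k$ be finite, and consider a regular subsequence. If $a_j=0$, then (3.1) holds along it trivially. If $a_j>0$, the law of $\varphi^n$ restricted to the complement of $A^n_1\cup\dots\cup A^n_j$ converges weakly to

$$\mu_j:=\nu^0-\sum_{i\le j}a_i\delta_{c_i}.$$

So all limit points of the probability in (3.1) lie between $\mu_j(\{c_j\})$ and $\mu_j([c_j-2\epsilon,c_j+2\epsilon])$. Hence (3.1) holds along the subsequence for all $\epsilon$ if and only if $ka_j\le\mu_j(\{c_j\})$. The right side is the mass left in the level after this atom. These inequalities, for all $j$, say precisely that $\Pi^{[k]}=0$. □

## 6. CONCLUSION

The information in the optimal values of a complete market grows in discrete steps with the number of convex pieces allowed in the distortion. Concave investors see the law of the pricing density, investors in $\mathcal P_k$ also see the $k$-exposed atoms, and rank-dependent investors see all atoms. A sequence of markets is stable for a class exactly when the densities converge and all limiting signatures carry the same information for that class as the proposed limit.

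Our arguments use a single pricing measure and nonnegative wealth. They do not address incomplete markets, or prospect theory with unbounded losses.

## APPENDIX: UNBOUNDED UTILITIES

The moment and growth conditions below are those of Assumptions 2.2 and 2.7 in Reichlin (2016). By Lemma A.3 there, they also cover his ENCU case.

PROPOSITION A.1. *Suppose that the equivalent conditions of Theorem 2.4 hold, and that $\sup_nE^n[(\varphi^n)^{-\xi}]<\infty$ for all $\xi>0$. Let $U:(0,\infty)\to\mathbb R$ be continuous and nondecreasing, with $U(0):=U(0+)\ge-\infty$. Suppose that $(U,w)$ satisfies the shape restrictions of $\mathcal P_k$, and that*

$$U(z)\le C(1+z^\gamma),\qquad w(p)\le Cp^\alpha,\qquad0<\gamma<\alpha\le1.$$

*Define $V_{U,w}$ by the first integral in (2.1). Then $v^n(x;U,w)\to v^0(x;U,w)$ for all $x>0$. If $(\Pi^0)^{[k]}=\Pi^0$, the statement on maximizers in Theorem 2.4 holds as well.*

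*Proof.* We omit $w$ from the notation. Fix $\beta\in(\gamma/\alpha,1)$. Hölder's inequality gives a constant $K$ with $E^n[f^\beta]\le K$ for all $n\ge0$ and $f\in C^n(x+1)$. Hence $q_f(1-s)\le(K/s)^{1/\beta}$. Since $\gamma/\beta<\alpha$, the functions $U(q_f(1-s))$ have a common $dw$-integrable upper bound, and

$$\rho(R):=\int_0^1\Big(U\big((K/s)^{1/\beta}\big)-U(R)\Big)^+dw(s)\longrightarrow0\quad\text{as }R\to\infty.$$

For $0<\eta<x\wedge1$, put $U_{\eta,R}(z):=U((z+\eta)\wedge R)$. Then $(U_{\eta,R},w)\in\mathcal P_k$, and for $y\le x$,

$$v^n(y;U)-\rho(R)\le v^n(y;U_{\eta,R})\le v^n(y+\eta;U).$$

Letting $n\to\infty$ and then $R\to\infty$ gives

$$v^0(x-\eta;U)\le\liminf_nv^n(x;U)\le\limsup_nv^n(x;U)\le v^0(x+\eta;U).$$

It remains to prove continuity of $v^0(\cdot\,;U)$. By the common upper bound and Fatou's lemma, $V_U$ is upper semicontinuous under convergence in law on these budget sets. Together with Proposition 4.2, this gives right continuity.

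For left continuity, take $f\in C^0(x)$ with $V_U(f)>-\infty$. The payoffs $(1-\epsilon)f+\epsilon x/2$ lie in $C^0(x-\epsilon x/2)$, dominate $f\wedge(x/2)$, and converge to $f$. Fatou's lemma shows that the lower limit of their values is at least $V_U(f)$.

The statement on maximizers follows as in Theorem 2.4, using upper semicontinuity of $V_U$. □
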